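# From Unstable Attractors to Heteroclinic Networks of Arbitrarily Many Pulse-Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the transition from unstable attractors to heteroclinic switching, found by Kirst and Timme for four pulse-coupled oscillators, occurs for every number $N\ge4$ of oscillators. The units are identical, with logarithmic rise function, linear partial reset and delayed excitatory all-to-all coupling. The parameters range over an explicit nonempty open region that depends on $N$. With a total reset there is a closed, strongly connected network of $N!/4$ unstable attractors if $N$ is odd, and of $N2^{N/2-3}$ if $N$ is even. A partial reset turns every link into a heteroclinic connection. The resulting network attracts the spike trains that start near its saddles if the product of two explicit multipliers is below one, and it is unstable if the product exceeds one. In the attracting case we find the exact growth rate of the switching times. It diverges like $\log\log(1/c)$ as the reset strength $c$ tends to zero.

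---

An invariant set can attract a positive volume of initial states and yet repel almost all of its neighbors. Such *unstable attractors* are attractors in the sense of Milnor [1]. They may be linked to each other, so that arbitrarily small perturbations move a system from one to the next. Saddles joined by heteroclinic connections also generate sequences of long-lived states, but need no perturbations to do so. For either kind of switching, one would like to know how many states can take part, whether trajectories stay among them, and how long each state is held.

Oscillators that exchange delayed pulses [2] are a natural setting for these questions. If a pulse drives several units above threshold and all are reset to the same value, their differences are erased. This loss of information produces unstable attractors [3]. A *partial reset* [4] retains a fraction $c$ of the excess input, so that one parameter interpolates between erasing differences and merely contracting them.

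For $c=0$, Ashwin and Timme [5] proved that unstable attractors occur robustly and defined closed networks of them. Broer, Efstathiou and Subramanian proved their existence in systems of arbitrary size, and obtained cycles of them for four oscillators [6]. Schittler Neves and Timme [7] described a closed network of 30 attractors for five oscillators, and switching in larger systems has been observed numerically [3]. The transition to $c>0$ is due to Kirst and Timme [8]. For four oscillators they showed that two unstable attractors, each surrounded by the basin of the other, become a heteroclinic two-cycle. They obtained the exponential growth of the switching times from numerical fits, and asserted the transition for larger systems without giving a proof.

Here we establish the transition for every $N\ge4$, under three explicit inequalities on the parameters. The example of [8] satisfies them. We also determine when the heteroclinic network is attracting and derive the law of the switching times. The proof builds on the event based analysis of [3,8] and on the mechanism identified there: a pair that fires spontaneously splits, while a pair driven by pulses contracts. The new ingredient is a chain of single units between two such pairs. It takes up the pair that splits and supplies a new pair at its other end, and it can be solved exactly at any length.

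We use the model of [8]. Each of $N$ units has a phase with $d\phi_i/dt=1$ and fires when $\phi_i\ge1$. Its pulse reaches all other units after a delay $\tau>0$. The simultaneous arrival of $k$ pulses and the reset upon firing act as

$$
\phi\mapsto U^{-1}\big(U(\phi)+k\varepsilon\big),\qquad \phi\mapsto U^{-1}\big(c\,(U(\phi)-1)\big), \tag{1}
$$

respectively. Here $\varepsilon>0$, $c\in[0,1]$ and $U(\phi)=b^{-1}\log(1+(e^b-1)\phi)$ with $b>0$. All pulses arriving at a given instant are applied before the threshold is tested.

We work with the *levels* $x_i=1+(e^b-1)\phi_i$, multiply time by $e^b-1$, and set

$$
a=e^{b\varepsilon},\qquad X=e^b,\qquad \theta=(e^b-1)\tau .
$$

Levels then grow at unit speed, the delay is $\theta$, and each pulse multiplies a level by $a$. A unit firing at level $z\ge X$ is reset to $\psi(z)$, where

$$
\psi(z)=\big(\max\{z,X\}/X\big)^c .
$$

We write $z_+=\max\{z,0\}$ and introduce the constants

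$$
\begin{aligned}
\sigma&=a^{N-1}(1+\theta)+\theta\sum_{k=1}^{N-1}a^k-X, & M&=(a-1)X,\\
p&=(a^{N-1}+a)\theta-\sigma, & \zeta&=a^{N-1}(a^c-1),\\
h&=ap-(a^2+1)\theta, & \lambda&=a^{N-2}(2a-1).
\end{aligned} \tag{2}
$$

Our assumptions are $N\ge4$ and

$$
\sigma>a^{N-2}\theta,\qquad \sigma+a^{N-3}h+\zeta<M,\qquad \sigma+a^{N-2}(h-a\zeta)>M+a\theta . \tag{3}
$$

These conditions are open and persist when $c$ is decreased. The last two give $(a-1)h>a^2\zeta$. Hence

$$
h>0,\qquad p>a\theta,\qquad \sigma<M,\qquad \nu:=ca^{N-1}/X<1,
$$

where the last bound uses $X=a^{N-1}(1+\theta)+\theta\sum_{k=2}^{N-2}a^k+p$. Note also that $a^{N-1}<\lambda<a^N$.

Conditions (3) can be met for every $N\ge4$. For $a=3$, $\theta=1$ and $X=(5\cdot3^{N-1}+11)/2$ we have $\sigma=3^{N-1}-7$, $p=10$ and $h=20$. Then (3) reads

$$
2\cdot3^{N-2}>7,\qquad \zeta<16\cdot3^{N-3}+18,\qquad 3^{N-2}(8-3\zeta)>21,
$$

which holds whenever $c$ is so small that $\zeta\le1$.

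More generally, fix any $a>1$ and $\theta>0$, and choose $X$ so that $h$ has a fixed value strictly between $a(a-1)(1+\theta)$ and $a^2(a-1)(1+\theta)$. As $N\to\infty$ we have $\sigma/a^{N-3}\to a^2\theta$ and $(M-\sigma)/a^{N-3}\to a^2(a-1)(1+\theta)$. So (3) holds for each large $N$ and sufficiently small $c$.

To describe the network, let $u=(u_1,\dots,u_N)$ be an ordering of the units. Let $[u]$ be its class when the order of the first two entries and the order of the last two are ignored. Let $\bar u$ be $u$ with its first two entries exchanged, and put

$$
\pi u=(u_{N-1},u_N,u_1,\dots,u_{N-2}).
$$

The graph $G_N$ has the $N!/4$ classes as nodes, with links $[u]\to[\pi u]$ and $[u]\to[\pi\bar u]$. The two targets coincide only for $N=4$.

The nodes reachable from $[u]$ form its orbit under the finite group generated by $\pi$ and the exchange. For odd $N$, the powers of $\pi$ include all cyclic shifts. The group then contains all permutations, and $G_N$ is strongly connected. For even $N$, the group rotates $N/2$ pairs of positions and flips each pair independently. It has order $(N/2)2^{N/2}$, so $G_N$ is a disjoint union of strongly connected parts with $N2^{N/2-3}$ nodes each.

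Write $s_j$ for the firing of unit $u_j$ and $r_j$ for the arrival of its pulse, and group simultaneous events. The node $[u]$ will correspond to a periodic orbit $A[u]$ with event sequence

$$
(s_1,s_2)(r_1,r_2,s_3)(r_3,s_4)\cdots(r_{N-2},s_{N-1},s_N)(r_{N-1},r_N), \tag{4}
$$

followed by a pause of length $p$. For $N=4$ this means $(s_1,s_2)(r_1,r_2,s_3,s_4)(r_3,r_4)$. The period is $P=(N-2)\theta+p$.

The first pair will split with multiplier $\lambda$, and the last pair will contract with multiplier

$$
\mu=\frac{c\,a^{N-1}y^*}{z^*},\qquad y^*=\psi(z^*),\qquad z^*=X+\sigma+a^{N-3}h+a^{N-1}(y^*-1). \tag{5}
$$

We show below that (5) has a unique solution with $y^*\in[1,a^c]$. As in [8], neighborhoods and volumes refer to states with no pulse in transit, which we identify with their level vectors $x\in\mathbb R^N$.

**Theorem.** *Let $N\ge4$ and assume (3). The periodic orbits $A[u]$ exist, and the midpoint of the pause of each has a neighborhood $\mathcal U$ with the following properties. For $x\in\mathcal U$, choose the representative $u$ with $x_{u_1}\ge x_{u_2}$ and $x_{u_{N-1}}\ge x_{u_N}$. Call $x$ generic if both inequalities are strict.*

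*(i) Let $c=0$. In finite time the trajectory of $x$ reaches $A[u]$ if $x_{u_1}=x_{u_2}$, and $A[\pi u]$ otherwise. Thus the $A[u]$ form a closed network of unstable attractors with graph $G_N$. Up to a hyperplane, each is enclosed by the basins of its successors.*

*(ii) Let $c>0$. Each $A[u]$ is a saddle with one unstable direction. The two branches of its unstable set converge entirely to $A[\pi u]$ and $A[\pi\bar u]$, so the orbits form a heteroclinic network with graph $G_N$. The trajectory of a non-generic $x$ converges to $A[u]$ or $A[\pi u]$.*

*(iii) Let $c>0$ and $\lambda\mu<1$. The trajectory of every generic $x$ visits $A[u],A[\pi u],A[\pi^2u],\dots$ without end. Its spike train converges to the network: the interspike intervals of the $k$th visit and the ensuing switch agree with those of a heteroclinic connection, up to an error that tends to zero. The times between switches satisfy*

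$$
T_k=\Gamma\rho^k+O(1),\qquad \rho=\frac{\log(1/\mu)}{\log\lambda}>1, \tag{6}
$$

*with $\Gamma=\Gamma(x)>0$. As $c\to0$ with the other parameters fixed, the growth rate is*

$$
\kappa=\log\rho=\log\log(1/c)-\log\log\lambda+o(1). \tag{7}
$$

*(iv) Let $\lambda\mu>1$. Then the network is unstable. On the network some two units are always synchronous. But there is a $\delta_*>0$, independent of $x$, such that every generic trajectory eventually emits $N$ consecutive spikes, one per unit, any two of which differ by at least $\delta_*$ in time or in reset level.*

We prove the theorem by computing the spike trains. Number the spikes so that their times satisfy $t_n\le t_{n+1}$. Let $g_n=t_{n+1}-t_n$ be the gaps, and let $y_n$ be the reset level at spike $n$. In all trains constructed below:

- spikes $n$ and $n+N$ belong to the same unit, which we call unit $n$;
- no two consecutive gaps are both shorter than $\theta$;
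- $y_n\in[1,a^c]$.

A prime denotes a shift of the index by $N$, as in $g_n'=g_{n+N}$.

After firing at $t_n$, unit $n$ receives pulse $n-1$ if $g_{n-1}<\theta$, and then the pulses $n+1,n+2,\dots$. We ignore the threshold for the moment and apply simultaneous pulses one after another. The level at time $t_n+\theta$, not counting pulse $n+1$, is

$$
q_n=\begin{cases}y_n+\theta,& g_{n-1}\ge\theta,\\ a(y_n+\theta-g_{n-1})+g_{n-1},& g_{n-1}<\theta .\end{cases} \tag{8}
$$

In both cases $q_n\ge1+\theta$. The levels just after pulses $n+N-1$ and $n+N-2$ are, respectively,

$$
Z_n=a^{N-1}q_n+\sum_{k=0}^{N-2}a^{N-1-k}g_{n+k},\qquad V_n=Z_n/a-g'_{n-2}.
$$

By (2), the excess $E_n=Z_n-X$ equals

$$
E_n=\sigma+a^{N-1}(q_n-1-\theta)+\sum_{k=0}^{N-2}a^{N-1-k}(g_{n+k}-\theta). \tag{9}
$$

Just after pulse $n+N-2$, unit $n-1$ is ahead of unit $n$ by

$$
D_n=Z_{n-1}-V_n=a^{N-2}\big[a(q_{n-1}+g_{n-1})-q_n\big].
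$$

Two rules now give the next spike of unit $n$.

*Rule 1.* If $E_n<M$, then

$$
g'_{n-1}=\theta+(-E_n)_+,\qquad y_n'=\psi(Z_n). \tag{10}
$$

Indeed, until pulse $n+N-1$ arrives the level is at most $Z_n/a<X$. The unit fires a time $(X-Z_n)_+$ after this arrival.

*Rule 2.* Suppose that Rule 1 applies to $n-1$, that $D_n\ge0$, and that $E_n\ge0$ or $D_n<\theta$. Then

$$
g'_{n-1}=\min\big\{\theta,\ (X-V_n)_+-(X-Z_{n-1})_+\big\}\le D_n . \tag{11}
$$

The reset level is $y_n'=\psi(V_n)$ if $g'_{n-1}<\theta$, and $y'_n=\psi(Z_n)$ otherwise.

To see this, note that $V_n\le Z_{n-1}<aX$, so neither unit fires before pulse $n+N-2$ arrives. Without further input they would then fire after times $(X-Z_{n-1})_+$ and $(X-V_n)_+$. If these times differ by less than $\theta$, as they do when $D_n<\theta$, no input intervenes. Otherwise pulse $n+N-1$ finds unit $n$ at a level at most $X$ and lifts it to $Z_n\in[X,aX]$.

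Both rules preserve the three properties listed above. Spikes with larger indices cannot interfere, because their pulses arrive after $t_{n+N}$. Each unit therefore responds to the constructed train with exactly the spikes assigned to it. Since $\theta>0$, the dynamics is determined uniquely on successive time intervals of length $\theta$, and the constructed train is the true one.

Whenever we use Rule 2, we have $g_{n-2}\ge\theta\ge g_{n-1}$. By (8) and $a^c\le a$,

$$
D_n=\lambda g_{n-1}+a^{N-1}(y_{n-1}-y_n)\ \text{ if } g_{n-1}<\theta,\qquad D_n\ge\lambda\theta\ \text{ if } g_{n-1}=\theta. \tag{12}
$$

If Rule 2 gives $g'_{n-1}<\theta$, it follows that

$$
D_n'=\Phi(Z_{n-1})-\Phi(V_n),\qquad \Phi(z)=a^{N-1}\psi(z)-\lambda(X-z)_+ . \tag{13}
$$

The slope of $\Phi$ is $\lambda$ below $X$. On $(X,aX)$ it is $ca^{N-1}\psi(z)/z\in[\nu/a,\nu]$. In this situation, therefore,

$$
(\nu/a)D_n\le D_n'\le\lambda D_n,\qquad\text{and}\qquad D'_n\le\nu D_n\ \text{ if } V_n\ge X. \tag{14}
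$$

We next treat the chain of single units. Using (3), fix $\eta>0$ so small that $\lambda\eta<\theta$ and

$$
\sigma+a^{N-3}(h+\lambda\eta)+\zeta<M,\qquad \sigma+a^{N-2}(h-a\zeta-a^N\eta)>M+a\theta. \tag{15}
$$

Since $\sigma<M$, this implies $h>a\zeta+a^N\eta$.

Suppose that the train is known up to spike $N+2$, with $g_2\ge\theta$, with $g_j=\theta$ for $3\le j\le N-2$, and with $g_{N-1}\le\theta$. Define

$$
H=a^2(g_{N-1}-\theta)+a(g_N-\theta)+(g_1'-\theta), \tag{16}
$$

and suppose that $-a^2\theta\le H\le h+\lambda\eta$. We claim that

$$
E_j=\sigma+a^{j-2}H+a^{N-1}(y_j-1)<M\qquad(3\le j\le N-1), \tag{17}
$$

$$
g_j'=\theta\quad(2\le j\le N-3),\qquad g'_{N-2}=\theta+(-E_{N-1})_+ . \tag{18}
$$

This follows by induction on $j$. If the gaps $g_2',\dots,g'_{j-2}$ equal $\theta$, only the three gaps in (16) contribute to the sum in (9). Their weights are $a^j$, $a^{j-1}$ and $a^{j-2}$, which gives the equality in (17). The bound follows from (15), so Rule 1 applies. For $j\le N-2$ we have $E_j\ge\sigma-a^j\theta>0$, and hence $g'_{j-1}=\theta$. This completes the induction.

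Moreover,

$$
H\ge-a\theta\quad\Longrightarrow\quad E_{N-1}>0,\quad g'_{N-2}=\theta,\quad E_N\ge\sigma+a^{N-2}H. \tag{19}
$$

The first two conclusions follow from $\sigma>a^{N-2}\theta$. For the third, (9) gives $E_N\ge\sigma+a^{N-2}[a(g_N-\theta)+g'_1-\theta]$, and the bracket is at least $H$.

We can now derive the return map. Call spikes $1,\dots,N$ a *regular round* for $u$ if they come from units $u_1,\dots,u_N$, no earlier pulse arrives after $t_1$, and

$$
(g_1,\dots,g_{N-1})=(\delta,\theta,\dots,\theta,0),\qquad 0\le\delta<\theta,\qquad y_1=y_2=1,\qquad y_{N-1}\ge y_N .
$$

We call $\delta$ its *splitting* and $m=D_N=a^{N-1}(y_{N-1}-y_N)\in[0,\zeta]$ its *mismatch*.

For a regular round, (9) gives $E_1=a^{N-1}\delta-p<\sigma<M$. By Rule 1,

$$
g_N=\theta+w,\qquad w=(p-a^{N-1}\delta)_+ .
$$

Next, $D_2=\lambda\delta$ and $E_2\ge\sigma-a^2\theta+aw>0$, so Rule 2 applies. If $E_1\le0$, the difference in (11) is $\lambda\delta$. If $E_1>0$, it is $\lambda\delta-E_1=p+(\lambda-a^{N-1})\delta>\theta$, and then $\lambda\delta>\theta$ as well. In both cases

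$$
g_1'=\min\{\theta,\lambda\delta\}.
$$

Suppose first that $\lambda\delta<\theta$. Then $E_1<0$, so $y_1'=y_2'=1$. Also $H=h-(a^N-\lambda)\delta$, which lies in $[-a\theta,h]$ because $a^N\delta\le a\lambda\delta<a\theta$. Thus (17)–(19) apply. The quantity $V_N-X=E_{N-1}-m$ is given by (17) for $j=N-1$ with $y_N$ in place of $y_{N-1}$. It is therefore positive, and Rule 2 gives $g'_{N-1}=0$. The next round is again regular, with

$$
\begin{aligned}
\delta'&=\lambda\delta,\\
y_j'&=\psi\Big(X+\sigma+a^{\min\{j,N-1\}-2}\big[h-(a^N-\lambda)\delta\big]+a^{N-1}(y_j-1)\Big),\qquad 3\le j\le N .
\end{aligned} \tag{20}
$$

The arguments of $\psi$ lie in $(X,aX)$. For fixed $\delta$, each map $y_j\mapsto y_j'$ is thus a contraction of $[1,a^c]$ with constant $\nu$.

At $\delta=0$ there are unique fixed points $y_j^*$, and $y^*_{N-1}=y^*_N=y^*$ solves (5). They define the periodic orbit $A[u]$. Along successive regular rounds, indexed by $l$, the deviation $e_l=\max_j|y_{j,l}-y_j^*|$ satisfies

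$$
e_{l+1}\le\nu e_l+K\delta_l . \tag{21}
$$

Here and below, $K$ denotes constants that depend only on the model parameters.

Suppose now that $\lambda\delta\ge\theta$. Then $g_1'=\theta$, and the first pair has become two single units. We follow the resulting switch in three steps.

*Step A: the last pair takes the lead.* Since $a^{N-1}\delta\ge\theta/a$, we have $0\le w\le p-\theta/a$. Hence $H=aw-a^2\theta$ lies in $[-a^2\theta,h]$. By (17) and (18),

$$
g'_1=\dots=g'_{N-3}=\theta,\qquad g'_{N-2}=\theta+\tilde w,\qquad 0\le\tilde w\le a^{N-1}\theta-\sigma=p-a\theta .
$$

Unit $N$ cannot fire before unit $N-1$, because $D_N=m\ge0$. For the rest of the switch we assume $m\le\eta$. Rule 2 and (14) then give

$$
\tilde\delta:=g'_{N-1}\le\eta,\qquad d:=D_N'\in[\nu m/a,\ \lambda m].
$$

*Step B: the new leaders fire the chain.* Lower all indices by $N-2$, so that the ordering becomes $\pi u$. Now

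$$
g_2\ge\theta,\qquad g_3=\dots=g_{N-1}=\theta,\qquad g_N=\theta+\tilde w,\qquad g_1'=\tilde\delta .
$$

Thus $H=a\tilde w+\tilde\delta-\theta$ lies in $[-\theta,h+\eta]$. By (18) and (19), we have $g_2'=\dots=g'_{N-2}=\theta$ and $E_N\ge\sigma-a^{N-2}\theta>0$. By (12), $D_N\ge\lambda\theta$. Rule 2 yields

$$
\gamma:=g'_{N-1}=\min\{\theta,(X-V_N)_+\}\in[0,\theta].
$$

We have $D_N'\ge(\nu/a)\lambda\theta$, by (14) if $\gamma<\theta$ and by (12) if $\gamma=\theta$.

*Step C: a new last pair forms.* Lower all indices by $N$. The gaps $g_1,\dots,g_{N-1}$ are now $(\tilde\delta,\theta,\dots,\theta,\gamma)$, with $g_0\ge\theta$ and $D_2=d\le\lambda\eta<\theta$. Equation (9) gives

$$
E_1=-p+a\gamma+\beta,\qquad \beta=a^{N-1}(\tilde\delta+y_1-1).
$$

Since $0\le a\beta\le a\zeta+a^N\eta<h<a(p-a\gamma)$, we have $E_1<0$. The two rules give

$$
g_N=\theta+p-a\gamma-\beta,\qquad g_1'=d,\qquad y_1'=y_2'=1 .
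$$

When these are inserted into (16), the unknown gap $\gamma$ cancels:

$$
H=h-a\beta+d\in[\,h-a\zeta-a^N\eta,\ h+\lambda\eta\,].
$$

By (18), (19) and (15), we obtain $g_2'=\dots=g'_{N-2}=\theta$ and $E_N>M+a\theta$. The latter means $V_N=Z_N/a-\theta>X$. Rule 2 therefore gives $g'_{N-1}=0$, and (14) applies once more.

Altogether, a regular round for $u$ with $\lambda\delta\ge\theta$ and $m\le\eta$ leads, in a bounded time, to a regular round for $\pi u$ with

$$
(\nu/a)\,m\le\delta^{\rm new}\le\lambda m,\qquad (\nu/a)^2\lambda\theta\le m^{\rm new}\le\zeta . \tag{22}
$$

This holds for every value of $\delta$ at which the trajectory leaves, including values that produce coincident events.

It remains to connect regular rounds to initial states. Let $x$ be close to the midpoint of the pause of $A[u]$. Units $u_1$ and $u_2$ fire spontaneously, a time $\delta_0=x_{u_1}-x_{u_2}$ apart. On $A[u]$, each other unit has a level in the open interval $(X,aX)$ after the last pulse it receives before firing. With the threshold ignored, these levels depend continuously on $x$ and on the arrival times. By the argument for Rule 1, the same pulses therefore fire the same units, and the first round is regular.

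The last two units receive $N-2$ common pulses and fire with level difference $a^{N-2}(x_{u_{N-1}}-x_{u_N})$. For small $\mathcal U$, the mismatch is thus at most $\eta$, and by (14) it stays so until the first switch. If $c>0$, it vanishes exactly when $x_{u_{N-1}}=x_{u_N}$.

By (20), a regular round with splitting $\delta_0>0$ begins a sequence of

$$
L=\big\lceil\log(\theta/\delta_0)/\log\lambda\big\rceil \tag{23}
$$

regular rounds, the last of which has $\lambda\delta\ge\theta$. A *visit* is such a sequence that starts from the initial state or from the round produced in Step C.

For the total reset $c=0$, all reset levels equal one and all mismatches vanish. If $\delta_0=0$, the trajectory lies on $A[u]$ after its first round. If $\delta_0>0$, it makes a visit of length (23). Then $\delta^{\rm new}=0$ by (22), so the trajectory lands exactly on $A[\pi u]$. Every node has a predecessor, so the basin of each orbit contains an open set. Yet within $\mathcal U$ only a hyperplane converges to $A[u]$. This proves (i).

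Now let $c>0$. The return map (20) has one expanding and $N-2$ contracting directions. The two sides of the expanding direction correspond to $u$ and $\bar u$. A trajectory on the unstable set consists of regular rounds in the distant past, with splittings $\lambda^l\delta$ for $l\le0$.

For each $\delta\in(0,\theta)$ there is exactly one such backward sequence, because the maps (20) contract a compact interval. By (21) it tends to $A[u]$ as $l\to-\infty$. The levels $y_{N-1}$ and $y_N$ obey the same recursion, so uniqueness forces $m=0$. Hence $\delta^{\rm new}=0$ in (22), and (20) gives convergence to $A[\pi u]$. The other branch converges to $A[\pi\bar u]$ by symmetry.

The same forward argument applies to initial states with $\delta_0>0$ and zero mismatch. Those with $\delta_0=0$ converge to $A[u]$ by (20). This proves (ii).

For generic $x$, (14) and (22) keep all splittings and mismatches positive. Consider a visit of length $L$, with mismatches $m_0,\dots,m_{L-1}$. By (14), $m_{L-1}\le\zeta\nu^{L-1}$. There is thus a constant $L_*$ such that (22) applies at the end of every visit with $L\ge L_*$.

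By (13), $m_{l+1}/m_l$ equals the slope of $\Phi$ at a point $\xi_l\in(X,aX)$ between $V_N$ and $Z_{N-1}$. By (20),

$$
|\xi_l-z^*|\le K(\delta_l+e_l).
$$

The sum of the $\delta_l$ is less than $\theta\lambda/(\lambda-1)$, and (21) then bounds the sum of the $e_l$ independently of $L$. The slope of $\Phi$ equals $\mu$ at $z^*$, and its logarithm is Lipschitz on $(X,aX)$. Therefore

$$
\big|\log m_{L-1}-\log m_0-L\log\mu\big|\le K .
$$

Let $L_k$ be the length of the $k$th visit, $k=0,1,\dots$. For $k\ge1$, (22) bounds $m_0$ above and below by positive constants. Combining the last estimate with (22) and (23) gives

$$
|L_{k+1}-\rho L_k|\le K\qquad\text{if } k\ge1\text{ and } L_k\ge L_*, \tag{24}
$$

where $\rho=\log(1/\mu)/\log\lambda$. For $k=0$ we have $0<m_0\le\zeta$, so $L_1$ is finite and $L_1\ge\rho L_0-K$.

If $\lambda\mu<1$, then $\rho>1$. Enlarge $L_*$ so that $\rho L-K\ge L+1$ for all $L\ge L_*$, and shrink $\mathcal U$ so that $L_0\ge L_*$. The switching then continues forever, and $L_k\to\infty$. Summing (24) shows that $L_k/\rho^k$ has a limit $C$, with

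$$
|L_k-C\rho^k|\le K/(\rho-1)\qquad(k\ge1).
$$

Since $L_k$ is unbounded, $C>0$. Each round of a visit except the last takes the time $P-(a^{N-1}-1)\delta_l$, and the switch takes a bounded time. Hence $T_k=PL_k+O(1)$, which is (6) with $\Gamma=PC$. As $c\to0$, equation (5) gives $\log(1/\mu)=\log(1/c)+O(1)$, and (7) follows.

To prove convergence of the spike train, compare visit $k$ with the heteroclinic connection that has the same splittings $\delta_l$. Their gaps during the visit are identical. In its last round their reset levels differ by at most $a\nu^{L_k-1}$.

For fixed $\delta$, the gaps computed in Steps A–C are Lipschitz functions of these levels, with a uniform constant. Indeed, they are built from affine maps, $\psi$, positive parts and minima. The only discontinuity concerns $q_N$ and $y_N$ at the start of Step C, according to whether $\gamma=\theta$. It does not affect the gaps, since $g'_{N-1}=0$ in both cases. So all gaps of the visit and the switch differ from those of the connection by $O(\nu^{L_k})$. This proves (iii).

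If $\lambda\mu>1$, then $\rho<1$. Enlarge $L_*$ so that $\rho L+K\le L-1$ for all $L\ge L_*$. By (24), the lengths decrease until $L_k<L_*$ for some $k\ge1$. The first round of that visit has splitting greater than $\theta\lambda^{-L_*}$ by (23), and mismatch at least $(\nu/a)^2\lambda\theta$ by (22). Any two of its spikes that do not form one of the two pairs are at least $\theta$ apart. These bounds do not depend on $x$. Along a connection leaving $A[u]$, in contrast, units $u_{N-1}$ and $u_N$ agree at all times. This proves (iv) and completes the proof. ∎

The theorem also sharpens the original four-unit result. For the parameters $b=4.2$, $\varepsilon=0.23$ and $\tau=0.02$ of [8], we have $\sigma\approx11.63$, $h\approx30.74$ and $\lambda\approx29.37$. At $c=0.3$ the three conditions (3) evaluate to

$$
11.63>9.07,\qquad 98.49<108.53,\qquad 113.24>111.98 .
$$

They therefore hold for all $c\in[0,0.3]$.

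The multiplier $\mu$ increases strictly with $c$, because $y^*$ increases with $c$ and $y^*/z^*$ increases with $y^*$. Evaluating (5) gives $\lambda\mu\approx0.97$ at $c=0.24$ and $\lambda\mu\approx1.02$ at $c=0.25$. The two-cycle of [8] is thus attracting for $0<c\le0.24$ and unstable for $0.25\le c\le0.3$. The balance $\lambda\mu=1$ is the analog of the classical comparison of contraction and expansion for smooth heteroclinic cycles [9].

In summary, for every $N\ge4$ and throughout the region (3), a partial reset converts a closed network of unstable attractors into a heteroclinic network with the same graph. For odd $N$ this graph is strongly connected and has $N!/4$ nodes. Apart from the borderline case $\lambda\mu=1$, two multipliers decide whether the network attracts the spike trains that start near its saddles. When it does, they also fix the growth rate of the switching times.

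The result concerns this family of networks. It does not assert that every network of unstable attractors undergoes the transition, and in our explicit examples $b$ grows and $\tau$ shrinks as $N$ increases. Within the family, however, the switching is fully controllable. At $c=0$, arbitrarily small perturbations that choose the order of the leading pair at each node steer the system along any prescribed path in $G_N$. For odd $N$, identical units with uniform coupling thus provide factorially many mutually accessible spike patterns, a property of interest for computation by switching [10].
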